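# Detection of Weak Gaussian Signals From Few Sample Eigenvalues: A Sharp log p Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—A signal weaker than the limit of detection $\sigma^2\sqrt{p/n}$ produces no outlying sample eigenvalue, yet it can be detected with nontrivial power from the whole spectrum. This paper determines how many eigenvalues are needed to do so. We consider real or complex Gaussian data with $p/n\to c_\infty\in(0,\infty)\setminus\{1\}$, and test between two fixed lists of signal strengths, all strictly below the limit. First, we bound the asymptotic power of every detector that reads $\mu\log p$ eigenvalues, even if it chooses them adaptively and also sees the $o(p)$ largest ones. The bound is given by a one-dimensional variational problem. Second, we show that a weighted sum of preselected eigenvalues attains this bound for every $\mu>0$. Thus $o(\log p)$ eigenvalues are useless, and the power of the whole spectrum can be reached with $m$ eigenvalues if and only if $m/\log p\to\infty$. The results hold for known noise variance and, for scale-invariant detectors, for unknown noise variance.**

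***Index Terms*—Detection, number of signals, lower bounds, random matrix theory, sample eigenvalues.**

## I. Introduction

Deciding how many signals are present in $n$ observations from $p$ sensors is a basic task in array processing. When nothing is known about the array, the decision is usually based on the eigenvalues of the sample covariance matrix.

Kritchman and Nadler [1] proposed to test these eigenvalues one at a time, starting from the largest. They showed that for fixed $p$ and $n\to\infty$, the likelihood ratio between $k-1$ and $k$ signals depends to leading order on the $k$th eigenvalue alone. When $p$ and $n$ grow together, their algorithm detects signals stronger than $\lambda_{\rm DET}=\sigma^2\sqrt{p/n}$, the point at which an eigenvalue separates from the noise [2].

Onatski, Moreira and Hallin [3], [4] later found that weaker signals can still be detected with nontrivial power. Their optimal test sums a function over all $p$ eigenvalues.

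Two questions lie between these results. 1) Can a detector that inspects a few eigenvalues go below $\lambda_{\rm DET}$ if it chooses them more cleverly? 2) How many eigenvalues are needed to match the optimal test?

We answer both questions for Gaussian data with $p/n\to c_\infty\in(0,\infty)\setminus\{1\}$, and for two hypotheses that each specify finitely many signals at fixed fractions of $\lambda_{\rm DET}$. With $m$ eigenvalues, where $m/\log p\to\mu$, the best asymptotic power at false alarm rate $\alpha$ is exactly
$$\Phi\big(\sqrt{I(\mu)}-z_\alpha\big),$$
with $I(\mu)$ defined in (5). This function vanishes only at $\mu=0$, and reaches its full-spectrum value only at $\mu=\infty$.

Section II formulates the problem and reviews the tools. Section III describes the detector. Section IV states the lower bound and its attainment, and Section V treats $k-1$ versus $k$ signals. Section VI concludes.

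## II. Detection From a Limited Number of Eigenvalues

*Notation:* We set $\beta=1$ for real data and $\beta=2$ for circular complex data. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$ for a fixed $\alpha\in(0,1)$. The symbols $\Pr$ and $\mathbb E$ refer to pure noise with $\sigma=1$, and $\Pr_q$ refers to hypothesis $\mathcal H_q$. Constants $C$ do not depend on $p$.

### A. Problem Formulation

We observe $n$ independent centered Gaussian vectors of dimension $p$. Their covariance has unknown eigenvectors and eigenvalues
$$\sigma^2+\lambda_1,\dots,\sigma^2+\lambda_K,\sigma^2,\dots,\sigma^2 .$$
Let $\ell=(\ell_1\ge\dots\ge\ell_p)$ be the eigenvalues of the sample covariance matrix, and let $\tau=p^{-1}\sum_i\ell_i$. We assume
$$c=p/n\to c_\infty\in(0,\infty)\setminus\{1\},\qquad \lambda_r=\theta_r\lambda_{\rm DET},\quad 0<\theta_r<1 .$$
Each of $\mathcal H_0,\mathcal H_1$ specifies a fixed, possibly empty, unordered list $(\theta_r)$. The two lists differ.

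An *$m$-eigenvalue detector* is first shown a prescribed number $o(p)$ of the largest eigenvalues. It then requests at most $m$ further eigenvalues by their indices, and accepts or rejects $\mathcal H_0$. Each request may depend on all earlier answers and on independent randomness. Answers are exact real numbers. We treat two cases:

- *Known noise:* $\sigma=1$, and the detector is shown values $\ell_j$.
- *Unknown noise:* the detector is shown the scale-free values $\ell_j/\tau$.

The $k$th test in [1], including its noise estimate, is a function of $\ell_1/\tau,\dots,\ell_k/\tau$. Hence the first $o(p)$ steps of that algorithm fall under the second case with $m=0$.

### B. Mathematical Preliminaries

We use three known results. The first is proved in [4] for real data and in [5] for complex data.

**Theorem 1:** For a fixed list $(\theta_r)$ in $(0,1)$ and $\sigma=1$, the law of $\ell$ and its pure noise law are mutually contiguous. Under pure noise their likelihood ratio satisfies
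$$\log L=-\frac\beta2\sum_r\sum_i\log(z_r-\ell_i)+C_p+o_P(1), \tag{1}$$
where $z_r=1+c+\sqrt c\,(\theta_r+1/\theta_r)$ and $C_p$ is deterministic.

Our proofs use the model only through Theorem 1 and the pure noise law. If $c>1$, multiplying the nonzero eigenvalues by $1/c$ turns both into their versions with $p$ and $n$ interchanged. We therefore assume $c_\infty<1$ from now on.

The Marchenko–Pastur density $\rho$ can be written as
$$x(\omega)=1+c+2\sqrt c\cos\omega,\qquad \rho(x(\omega))=\frac{\sin\omega}{\pi\sqrt c\,x(\omega)},\qquad 0\le\omega\le\pi .$$
Define its quantiles $\gamma_i=x(\omega_i)$, $0\le i\le p$, by $\int_{\gamma_i}^\infty\rho=i/p$. The second result is eigenvalue rigidity [6].

**Theorem 2:** Fix $\kappa>0$ and let $r_i=p^{-2/3+\kappa}\min(i,p+1-i)^{-1/3}$. Under pure noise, the probability that $|\ell_i-\gamma_i|\ge r_i/2$ for some $i$ decays faster than every power of $p$.

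The third collects facts on log-concave laws.

**Theorem 3:** Let $P$ have density proportional to $e^{-U}$ on an open convex subset of $\mathbb R^p$, with $\nabla^2U$ positive definite.

1. For every vector $a$, $\operatorname{Var}_P(a\cdot\ell)\le E_P[a^T(\nabla^2U)^{-1}a]$ [7].
2. If a linear function $Z$ is nonnegative on the set, then $E_PZ^2\le2(E_PZ)^2$. Indeed, $Z$ has a log-concave density [7], so the moment inequality of [8] applies.
3. Suppose $\nabla^2U\ge Q$ for a fixed positive definite quadratic form $Q$, and $Z$ is linear with $|Z(u)|\le\varsigma\sqrt{Q(u)}$. Then for $b\ge0$ and all $t$ [9], [10],
$$P(Z>t-b)\ge\Phi\big(\Phi^{-1}(P(Z>t))+b/\varsigma\big).$$

### C. Previous Work

The optimal power of the whole spectrum was found in [3]–[5], and extended to other spiked models in [11]. Dobriban [12] constructed optimal linear spectral statistics under correlated noise. Jung, Chung and Lee [13] used such statistics to estimate the rank. All these tests use every eigenvalue.

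Gaudreau Lamarre [14] showed that signals in the critical window around $\lambda_{\rm DET}$ can be counted from the limiting point process at the spectral edge. Our signals lie outside that window. We know of no earlier result on the best power attainable from a given number of freely chosen eigenvalues.

Several ideas in the proofs are borrowed. The logarithmic variance of a single bulk eigenvalue was established for Gaussian ensembles in [15], [16]. Deriving Gaussian fluctuations by a small change of variables follows [17], [18], and Lemmas 1–3 below are versions of that method. Logarithmic cutoffs are familiar from the rigidity of point processes [19]. Combining convexity with eigenvalue rigidity follows [20].

## III. A Detector Based on Selected Eigenvalues

### A. Motivation: The Shift of the Spectrum

Let $\mathcal S$ be the space of smooth odd $2\pi$-periodic functions $g(\omega)=\sum_{k\ge1}g_k\sin k\omega$. Let $\mathcal S_0$ consist of those that vanish near $0$ and $\pi$. Define
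$$\langle g,h\rangle=\frac\beta2\sum_k kg_kh_k=\int_0^\pi w_gh,\qquad w_g(\omega)=\frac\beta\pi\sum_k kg_k\sin k\omega, \tag{2}$$
and $\|g\|^2=\langle g,g\rangle$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken on $[0,\pi]$.

For known noise, let $\Pi$ be the identity. For unknown noise, let $\Pi g=g-g_1\sin\omega$. Set
$$s^{(q)}(\omega)=\sum_{\theta_r\text{ in }\mathcal H_q}\ \sum_{k\ge1}\frac{\theta_r^k}{k}\sin k\omega, \tag{3}$$
$$s=\Pi\big(s^{(1)}-s^{(0)}\big). \tag{4}$$
The power sums of orders $k\ge2$ determine a finite list of positive numbers, so $s\ne0$.

The following picture is only a guide. The rescaled eigenvalue $\pi p\rho(\gamma_j)(\ell_j-\gamma_j)$ behaves like a sum of three terms:

- the shift $s^{(q)}(\omega_j)$ caused by the signals;
- a fluctuation shared with distant eigenvalues;
- a local fluctuation of variance $(\log p)/\beta$.

Averaging over about $\log p$ distant eigenvalues reduces the third term to the size of the first two. The resulting information turns out to be
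$$I(\mu)=\inf_{h\in\Pi\mathcal S}\Big\{\|s-h\|^2+\beta\mu\|h\|_\infty^2\Big\},\qquad I(\infty)=\|s\|^2 . \tag{5}$$

### B. The Detector

Choose $g\in\mathcal S$ with $w_g\in\mathcal S_0$, and a continuous positive probability density $\nu$ on $[0,\pi]$. Divide $[0,\pi]$ into consecutive intervals $\mathcal C_1,\dots,\mathcal C_m$ of $\nu$-mass $1/m$.

Let $i_k$ be the index whose angle $\omega_{i_k}$ is nearest to the midpoint of $\mathcal C_k$. Let $j_k$ minimize $\mathbb E\ell_i-2\gamma_i$ over $i_k\le i\le\min(p,i_k+\sqrt p)$. This small deterministic adjustment guarantees that the mean gaps following $\ell_{j_k}$ are not unusually large.

The statistic is
$$W=\pi p\sum_{k=1}^m a_k\,\rho(\gamma_{j_k})\,\ell_{j_k},\qquad a_k=\int_{\mathcal C_k}w_g, \tag{6}$$
with $\ell_{j_k}/\tau$ in place of $\ell_{j_k}$ for unknown noise. We reject $\mathcal H_0$ when $W$ exceeds its $(1-\alpha)$-quantile under $\mathcal H_0$.

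## IV. Lower Bound and Performance Analysis

All statements are under the assumptions of Section II-A, for either noise case. The proofs are in the Appendix.

### A. Lower Bound on the Miss Probability

**Theorem 4:** Let $m/\log p\to\mu\in[0,\infty]$. Every sequence of $m$-eigenvalue detectors with $\limsup\Pr_0\{\text{reject}\}\le\alpha$ satisfies
$$\limsup\Pr_1\{\text{reject}\}\le\Phi\big(\sqrt{I(\mu)}-z_\alpha\big). \tag{7}$$

A central limit theorem for the requested eigenvalues would not give (7), since a detector may use their finest digits to decide what to read next. Instead, the proof moves the unread eigenvalues while keeping every answer exactly fixed.

### B. Attainment

**Theorem 5:** Let $m/\log p\to\mu\in(0,\infty]$ with $m\le\log^2p$, and let $\langle g,s\rangle>0$. The test (6) satisfies
$$\liminf\Pr_1\{\text{reject}\}\ge\Phi\Big(\frac{\langle g,s\rangle}{\varsigma}-z_\alpha\Big),\qquad \varsigma^2=\|\Pi g\|^2+\frac1{\beta\mu}\int_0^\pi\frac{w_g^2}{\nu}. \tag{8}$$
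Moreover, $\sup_{g,\nu}\langle g,s\rangle/\varsigma=\sqrt{I(\mu)}$. For $\mu=\infty$ the supremum is unchanged if $\nu$ is required to be uniform.

Letting $g$ and $\nu$ vary slowly enough with $p$ gives a nonadaptive detector that attains (7). The condition $m\le\log^2p$ costs nothing, as a detector may use fewer requests than it is allowed.

**Corollary 1:** For $0<\mu<\infty$,
$$\frac1{\|s\|^2}+\frac1{\beta\mu\|s\|_\infty^2}\ \le\ \frac1{I(\mu)}\ \le\ \frac1{\|s\|^2}+\frac{\|w_s\|_1^2}{\beta\mu\|s\|^4}. \tag{9}$$
Consequently, the best power tends to $\alpha$ if and only if $m/\log p\to0$. It tends to the full-spectrum value $\Phi(\|s\|-z_\alpha)$ if and only if $m/\log p\to\infty$. In the latter case, one set of indices serves all pairs of hypotheses.

## V. Example: $k-1$ Versus $k$ Signals

Suppose that $\mathcal H_1$ adds one signal of strength $\theta\lambda_{\rm DET}$ to the list of $\mathcal H_0$. By (4), the other signals cancel. For known noise,
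$$\|s\|^2=-\frac\beta2\log(1-\theta^2),\qquad\|s\|_\infty=\arcsin\theta,\qquad\|w_s\|_1=\frac\beta\pi\log\frac{1+\theta}{1-\theta}.$$
For complex data and $\theta=0.9$, (9) places $I(\mu)/I(\infty)$ between $0.48$ and $0.61$ at $\mu=1$, and between $0.90$ and $0.94$ at $\mu=10$. These are limiting values; we make no finite-sample claim.

**Corollary 2:** For one added signal, either noise case and $0<\mu<\infty$, we have $I(\mu)\le\beta\mu\pi^2/4$ for all $\theta<1$. Moreover, $I(\mu)\to\beta\mu\pi^2/4$ as $\theta\uparrow1$.

The limiting power of the whole spectrum rises continuously to one as $\theta\uparrow1$. With $\mu\log p$ eigenvalues it tends only to $\Phi(\frac\pi2\sqrt{\beta\mu}-z_\alpha)$. For $\theta>1$ the largest eigenvalue alone has limiting power one [2]. So for every finite $\mu$, the best limiting power jumps at the limit of detection of [1].

## VI. Conclusion

Below the limit of detection, no choice of $o(\log p)$ eigenvalues improves on guessing, whereas slightly more than order $\log p$ of them match the whole spectrum. Formula (5) gives the exact power between these regimes.

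We assumed Gaussian data, $c_\infty\neq1$, and fixed strengths that are all below the limit. Strengths that approach the limit as $p$ grows, and mixtures of strong and weak signals, are not covered.

## Appendix

We take $\sigma=1$. Under pure noise, $\ell$ has density proportional to $e^{-U}$ on $\ell_1>\dots>\ell_p>0$, where
$$U(\ell)=-\beta\sum_{i<k}\log(\ell_i-\ell_k)+\sum_i\Big[\frac{\beta p}2V(\ell_i)+\Big(1-\frac\beta2\Big)\log\ell_i\Big]$$
and $V(x)=x/c-(1/c-1)\log x$. With $A=\beta(n-p+1)/2-1\asymp p$,
$$\nabla^2U(\ell)[u]=\beta\sum_{i<k}\frac{(u_i-u_k)^2}{(\ell_i-\ell_k)^2}+A\sum_i\frac{u_i^2}{\ell_i^2}. \tag{10}$$

For $0<\kappa<1/10$, let $\Omega$ be the convex set of ordered vectors with $|\ell_i-\gamma_i|<r_i$ for all $i$. Let $\Omega'$ be the same set with $r_i/2$ in place of $r_i$. "Bulk" refers to a fixed compact range of angles in $(0,\pi)$. There $r_i=O(p^{\kappa-1})$ and $\gamma_i-\gamma_{i+1}\asymp1/p$.

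Write $D\psi(x,y)=(\psi(x)-\psi(y))/(x-y)$, and $\psi(\ell)$ for the vector with entries $\psi(\ell_i)$. For $g\in\mathcal S$ define
$$\varphi_g(x(\omega))=\frac{g(\omega)}{\pi\rho(x(\omega))},\qquad f_g(x(\omega))=\beta\sum_kg_k\cos k\omega .$$
Both are smooth functions of $x$ on the closed support of $\rho$. Extend them smoothly to $\mathbb R$, with the functions and their derivatives bounded uniformly in $p$.

### A. Changes of Variables

**Lemma 1:** For $g,h\in\mathcal S$ and $x$ in the support of $\rho$,
$$f_g(x)=\frac\beta2V'(x)\varphi_g(x)-\beta\int D\varphi_g(x,y)\rho(y)\,dy, \tag{11}$$
$$f_g'(x)=\frac\beta2V''(x)\varphi_g(x)+\beta\,\mathrm{p.v.}\!\int\frac{D\varphi_g(x,y)}{x-y}\rho(y)\,dy, \tag{12}$$
$$\langle g,h\rangle=\int f_g'\varphi_h\rho=\frac\beta2\iint D\varphi_g\,D\varphi_h\,\rho\rho+\frac\beta2\int V''\varphi_g\varphi_h\rho . \tag{13}$$

*Proof:* The Marchenko–Pastur law satisfies $V'(x)=2\,\mathrm{p.v.}\!\int\rho(y)(x-y)^{-1}dy$. Hence the right side of (11) equals $\beta\,\mathrm{p.v.}\!\int\varphi_g(y)\rho(y)(x-y)^{-1}dy$. This is $f_g$, by the classical identity
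$$\mathrm{p.v.}\!\int_0^\pi\frac{\sin k\omega'\,\sin\omega'}{\cos\omega-\cos\omega'}\,d\omega'=\pi\cos k\omega .$$
Differentiating (11) gives (12), because the terms containing $\varphi_g'(x)$ cancel.

Since $\frac d{d\omega}f_g(x(\omega))=-\pi w_g(\omega)$, the first equality in (13) is (2). The second follows from (12) by symmetrizing in $x$ and $y$. □

For a Lipschitz function $\psi$, put
$$R_\psi=\frac1p\nabla U(\ell)\cdot\psi(\ell)-\frac1p\sum_i\psi'(\ell_i),\qquad v_\psi=\nabla^2U(\ell)[\psi(\ell)/p].$$

**Lemma 2:** Suppose $\sup|\psi|=O(1)$ and $\sup|\psi'|=o(p)$. Suppose also that $\sum_i\psi'(\ell_i)^2=o(p^2)$ and $v_\psi=O(1)$, uniformly on $\Omega$. For fixed $t\in\mathbb R$ and large $p$, the map $T\ell=\ell+t\psi(\ell)/p$ is injective, preserves order, and satisfies $T\Omega\supset\Omega'$. Uniformly almost everywhere on $\Omega$,
$$e^{U(\ell)-U(T\ell)}\det T'(\ell)=\exp\big(-tR_\psi-t^2v_\psi/2+o(1)\big). \tag{14}$$

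*Proof:* The map $x\mapsto x+t\psi(x)/p$ is an increasing bijection that moves points by $O(1/p)=o(r_i)$. This gives the first three claims.

The map $T$ multiplies $\ell_i-\ell_k$ by $1+tD\psi(\ell_i,\ell_k)/p$, and $\ell_i$ by $1+t\psi(\ell_i)/(p\ell_i)$. Its Jacobian is $\prod_i(1+t\psi'(\ell_i)/p)$. All these factors are uniformly $1+o(1)$. Expanding their logarithms gives (14), with error $o(v_\psi)+O(p^{-2}\sum_i\psi'(\ell_i)^2)$. □

**Lemma 3:** There are deterministic centerings for which $Y_g=\sum_if_g(\ell_i)-\text{const}$ has the following properties.

1. Uniformly on $\Omega$, $R_{\varphi_g}=Y_g+o(1)=O(p^\kappa)$ and $v_{\varphi_g}=\|g\|^2+o(1)$.
2. Under pure noise, finitely many $Y_g$ converge jointly to centered Gaussian variables with covariances $\langle g,h\rangle$.
3. Let $T_q\ell=\ell-\varphi_{s^{(q)}}(\ell)/p$. Uniformly over events $\mathcal A$,
$$\Pr_q(\mathcal A)=\mathbb E\Big[1_{\mathcal A\cap\Omega}\,e^{Y_{s^{(q)}}-\|s^{(q)}\|^2/2}\Big]+o(1)=\Pr\big(T_q(\mathcal A\cap\Omega)\big)+o(1). \tag{15}$$

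*Proof:* Let $M=\sum_i\delta_{\ell_i}-p\rho$. On $\Omega$, its distribution function has $L^1$ norm $O(p^\kappa)$. So smooth functions have integrals $O(p^\kappa)$ against $M$, and $O(p^{2\kappa})$ against $M\otimes M$. With $\varphi=\varphi_g$,
$$R_\varphi=-\frac\beta{2p}\sum_{i,k}D\varphi(\ell_i,\ell_k)+\frac\beta2\sum_i(V'\varphi)(\ell_i)+\frac{1-\beta/2}p\sum_i\Big(\frac{\varphi(\ell_i)}{\ell_i}-\varphi'(\ell_i)\Big).$$
Substitute $\sum_i\delta_{\ell_i}=p\rho+M$. The terms of order $p$ cancel, since $\int V'\varphi\rho=\iint D\varphi\,\rho\rho$. By (11), what remains is $\int f_g\,dM$, a bounded constant linear in $g$, and $O(p^{2\kappa-1})$. Together with (10) and (13), this proves 1).

Integrating (14) over $\Omega$ and using $T\Omega\supset\Omega'$ gives $\mathbb E[1_\Omega e^{-tY_g}]\to e^{t^2\|g\|^2/2}$ for all $t$. Applied to linear combinations, this proves 2).

We have $z_r-x(\omega)=(\sqrt c/\theta_r)|1-\theta_re^{\mathrm i\omega}|^2$. So (1) says that $\log L=Y_{s^{(q)}}+\text{const}+o_P(1)$. Contiguity and 2) force the constant to tend to $-\|s^{(q)}\|^2/2$. Uniform integrability then gives the first equality in (15). The second is (14) with $t=-1$. □

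### B. The Cost of Holding Eigenvalues Fixed

Let $\mu<\infty$ and fix $0<\varepsilon<1/8$. Put
$$\kappa=\varepsilon/10,\qquad\eta=p^{\varepsilon-1},\qquad\delta=p^{-\varepsilon}.$$
Choose a smooth nondecreasing function $\chi_0$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\int\chi_0'^2\le1+\varepsilon$. For an index set $J$, define
$$\chi(x)=\chi_0\Big(\frac{\log(\delta/|x|)}{\log(\delta/\eta)}\Big),\qquad\chi_J(x)=\max_{j\in J}\chi(x-\gamma_j),$$
with $\chi(0)=1$ and $\chi_\emptyset=0$.

**Lemma 4:** Fix $h\in\mathcal S_0$ and let $\psi=\psi_J^h=\varphi_h(1-\chi_J)$. Uniformly over $|J|\le m$ and $\ell\in\Omega$, the hypotheses of Lemma 2 hold, and
$$v_\psi\le\|h\|^2+(1+4\varepsilon)\beta\mu\|h\|_\infty^2+o(1), \tag{16}$$
$$\nabla U(\ell)\cdot\psi(\ell)/p=O(p^{1-\varepsilon/3}). \tag{17}$$
For large $p$, $\psi(\ell_j)=0$ for every $j\in J$ and for the $o(p)$ largest eigenvalues.

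*Proof:* The last claim holds because $\varphi_h$ vanishes near the edges, while $r_j<\eta$ in the bulk. For the other claims, discard each $j$ with $\gamma_j$ farther than $\delta$ from the support of $\varphi_h$. This does not change $\psi$.

We first bound the energy of one cutoff. Write $\chi(x)=F(\log|x|)$ and separate the signs of $x$ and $y$. This gives
$$\iint(D\chi)^2dx\,dy=\iint\big(F(u+t)-F(u)\big)^2\,\mathcal K(t)\,du\,dt,$$
where $\mathcal K(t)=\frac12\big[\sinh^{-2}(t/2)+\cosh^{-2}(t/2)\big]$. Now $\int(F(u+t)-F(u))^2du\le t^2\int F'^2$ and $\int t^2\mathcal K(t)\,dt=2\pi^2$. Therefore
$$\iint(D\chi)^2\le\frac{2\pi^2(1+\varepsilon)}{(1-2\varepsilon)\log p}\le\frac{2\pi^2(1+4\varepsilon)}{\log p}. \tag{18}$$

Next we pass to the eigenvalues. Let $\chi_j=\chi(\cdot-\gamma_j)$ and $G(x,y)=\varphi_h(x)^2D\chi_j(x,y)^2$. Consider $p^{-2}\sum_{i,k}G(\ell_i,\ell_k)$.

If one point of a pair is farther than $\delta^{1/4}$ from $\gamma_j$, then $G\le C\delta^{-1/2}$. Also, $G$ vanishes unless the other point is within $\delta$ of $\gamma_j$. Such pairs contribute $O(\delta^{1/2})$.

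For the other pairs, we use $|\chi^{(l)}(x)|\le C(|x|+\eta)^{-l}$ for $l=0,1,2$. With $d=|x-\gamma_j|+|y-\gamma_j|+\eta$, these bounds give
$$|D\chi_j|\le C/d,\qquad|\nabla G|\le C/(\eta d^2).$$
To see this, use the mean value theorem if $|x-y|\le d/4$, and the definition of $D$ otherwise.

Each bulk eigenvalue $\ell_i$ is within $O(p^{\kappa-1})=o(\eta)$ of the cell $[\gamma_i,\gamma_{i-1}]$, which has $\rho$-mass $1/p$. Replacing the sum by the integral against $\rho\otimes\rho$ thus costs $O(p^{\kappa-1}\eta^{-1}\log p)$. Freezing $\varphi_h$ and $\rho$ at $\gamma_j$ costs $O(\delta^{1/4})$. Since $|\varphi_h\rho|\le\|h\|_\infty/\pi$, (18) yields
$$\frac1{p^2}\sum_{i,k}G(\ell_i,\ell_k)\le\frac{2(1+4\varepsilon)\|h\|_\infty^2}{\log p}+O(p^{-\varepsilon/4}). \tag{19}$$

Now put $\zeta=\varphi_h\chi_J$, so that
$$D\zeta(x,y)=\varphi_h(x)D\chi_J(x,y)+\chi_J(y)D\varphi_h(x,y).$$
Since $\chi_J$ is a maximum, $(D\chi_J)^2\le\sum_{j\in J}(D\chi_j)^2$. Only a fraction $O(\delta\log p)$ of the eigenvalues lies in the support of $\chi_J$. Hence (19) gives
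$$v_\zeta\le(1+4\varepsilon)\beta\mu\|h\|_\infty^2+o(1).$$
The same fact about the support and the Cauchy–Schwarz inequality give
$$p^{-2}\sum_{i\ne k}|D\zeta(\ell_i,\ell_k)|+p^{-1}\sum_i|\zeta(\ell_i)|=O\big(\sqrt{\delta\log p}\big).$$
So the cross term between $\varphi_h$ and $\zeta$ in $v_\psi$ is $o(1)$, and $\nabla U\cdot\zeta(\ell)/p=O(p\sqrt{\delta\log p})$. With part 1) of Lemma 3, this proves (16) and (17).

Finally, $\sup|\psi'|\le C/\eta=o(p)$ and $\sum_i\psi'(\ell_i)^2\le Cp+Cmp/\eta=o(p^2)$. □

### C. Proof of Theorem 4

Let $B$ be the indicator of rejection, and let $\mathbf Y=(Y_0,Y_1)$ with $Y_q=Y_{\Pi s^{(q)}}$. It suffices to argue along subsequences on which the tight variables below converge jointly in law under pure noise. We write $E$ for expectation in the limit.

*Step 1: Reduction to $\mathbf Y$.* We claim that
$$\Pr_q\{B=1\}\to E\big[B\,e^{Y_q-\operatorname{Var}(Y_q)/2}\big]. \tag{20}$$
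For known noise this follows from (15).

For unknown noise, $Y_{s^{(q)}}-Y_q$ is an affine function of $\tau$, up to $o_P(1)$. Under pure noise, $\tau$ is independent of $\ell/\tau$, and $p(\tau-1)=O_P(1)$. By (13),
$$\int xf'_{\Pi s^{(q)}}(x)\rho(x)\,dx=\langle\Pi s^{(q)},\sin\rangle/\sqrt c=0 .$$
A Taylor expansion therefore gives $Y_q(\ell)=Y_q(\ell/\tau)+o_P(1)$. So $Y_{s^{(q)}}-Y_q$ is asymptotically independent of $(B,\mathbf Y)$, and integrating it out of (15) proves (20).

For $\mu=\infty$, (7) now follows from the Neyman–Pearson lemma. Assume $\mu<\infty$. Fix $h\in\mathcal S_0$ with $\Pi h=h$, and put
$$\bar v=\|h\|^2+(1+4\varepsilon)\beta\mu\|h\|_\infty^2+\varepsilon,\qquad\mathbf b=\big(\langle s^{(0)},h\rangle,\langle s^{(1)},h\rangle\big).$$

*Step 2: Maps that preserve the answers.* Fix $t\in\mathbb R$. For known noise, let $\psi_J=\psi_J^h$ and $T_J\ell=\ell+t\psi_J(\ell)/p$. On $\Omega$, this map fixes the coordinates in $J$ and the $o(p)$ largest ones.

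For unknown noise we must also fix the trace. Choose a nonzero $e\in\mathcal S_0$ with $e\ge0$ on $[0,\pi]$, so that $\int\psi_J^e\rho\ge1/C$. Since $\int\varphi_h\rho=\sqrt c\,h_1=0$, there is a number $t_J=O(\delta\log p)$ such that $\psi_J=\psi_J^h-t_J\psi_J^e$ has $\int\psi_J\rho=0$. The conclusions of Lemma 4 persist for this $\psi_J$. Set
$$a(\ell)=\frac{\sum_i\psi_J(\ell_i)}{\sum_i\psi_J^e(\ell_i)},\qquad T_J\ell=\ell+\frac tp\big(\psi_J(\ell)-a(\ell)\psi_J^e(\ell)\big).$$
This map fixes the trace and the same coordinates as before.

We check that the conclusions of Lemma 2 still hold, with $\psi=\psi_J$. The function $\psi_J$ has total variation $O(\log p)$, and the distribution function of $M$ is $O(p^\kappa)$ in the bulk. Hence $a(\ell)=O(p^{\kappa-1}\log p)$. The bounds on $\sum_i\psi'(\ell_i)^2$ give $|\nabla a|=o(1)$.

By (16) and (17), applied to $h$ and $e$, the added term changes $U(T_J\ell)$ by $O(p^{\kappa-\varepsilon/3}\log p)+o(1)=o(1)$. Its derivative is a diagonal matrix plus a rank-one matrix, both of trace norm $o(1)$. So it changes the Jacobian by a factor $1+o(1)$, and (14) holds.

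The bounds on $a$ and $\nabla a$ hold on the whole box $|\ell_i-\gamma_i|<r_i$. On that box, $T_J-\mathrm{id}$ has Lipschitz constant $o(1)$ and entries $O(1/p)$. Thus $T_J$ is injective, and by the contraction principle each point of $\Omega'$ has a preimage in the box. At any given $\ell$, the map applies one increasing function to all coordinates. It therefore preserves order, and that preimage lies in $\Omega$.

In both noise cases, (13) gives $\mathbf Y(T_J\ell)=\mathbf Y(\ell)+t\mathbf b+o(1)$, uniformly in $J$ and $\ell\in\Omega$.

*Step 3: Summing over the requests.* Condition on the detector's randomness, and let $J(\ell)$ be the set of indices it requests on input $\ell$. For $\ell\in\Omega$, induction over the requests shows that $J(\ell)=J$ if and only if $J(T_J\ell)=J$. In that case the two decisions agree.

The sets $T_J(\Omega\cap\{J(\ell)=J\})$ are therefore disjoint, and they cover $\Omega'$. Change variables on each of them by (14), sum over $J$, and average over the detector's randomness. For $G\in\{1,B\}$ and $\mathbf a\in\mathbb R^2$ we obtain
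$$\mathbb E\big[Ge^{\mathrm i\mathbf a\cdot\mathbf Y}\big]=\mathbb E\big[Ge^{\mathrm i\mathbf a\cdot(\mathbf Y+t\mathbf b)}e^{-tR-t^2v/2}\big]+o(1). \tag{21}$$
Here $R=R_{\psi_{J(\ell)}}$ and $v=v_{\psi_{J(\ell)}}$ on $\Omega$, and both are zero elsewhere. The case $G=1$, $\mathbf a=0$ shows that the real exponential has bounded mean. This justifies taking the uniform errors out of the expectation.

By (16), $v\le\bar v$ for large $p$. Let $\tilde R=R+\sqrt{\bar v-v}\,N$, where $N$ is an independent standard normal variable. Then (21) holds with $(\tilde R,\bar v)$ in place of $(R,v)$. In particular, each exponential moment of $\tilde R$ is bounded. Passing to the limit,
$$E\big[Ge^{\mathrm i\mathbf a\cdot\mathbf Y-t\tilde R}\big]=E\big[Ge^{\mathrm i\mathbf a\cdot\mathbf Y}\big]\,e^{-\mathrm it\,\mathbf a\cdot\mathbf b+t^2\bar v/2}.$$
Both sides are entire in $t$. Take $t=\mathrm i\,\mathbf a\cdot\mathbf b/\bar v$ and put $\mathbf Y'=\mathbf Y-\mathbf b\tilde R/\bar v$. Then
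$$E\big[Ge^{\mathrm i\mathbf a\cdot\mathbf Y}\big]=E\big[Ge^{\mathrm i\mathbf a\cdot\mathbf Y'}\big]\,e^{-(\mathbf a\cdot\mathbf b)^2/(2\bar v)} .$$
Thus $(B,\mathbf Y)$ has the law of $(B,\mathbf Y'+\mathbf bN'/\sqrt{\bar v})$, with $N'$ an independent standard normal variable. Taking $G=1$ shows that $\mathbf Y'$ is a centered Gaussian vector.

*Step 4: Conclusion.* Integrating out $N'$, we see that (20) holds with $\mathbf Y'$ in place of $\mathbf Y$. So $B$ is a possibly randomized test between two Gaussian shift laws, whose log-likelihood ratio has variance
$$\|s\|^2-\frac{\langle s,h\rangle^2}{\bar v}\le\|s\|^2-2\langle s,h\rangle+\bar v=\|s-h\|^2+(1+4\varepsilon)\beta\mu\|h\|_\infty^2+\varepsilon .$$
Apply the Neyman–Pearson lemma and let $\varepsilon\to0$. This gives (7), with the infimum in (5) restricted to $h\in\mathcal S_0$.

The restriction does not change the infimum. Cutting off $h\in\Pi\mathcal S$ smoothly within distance $d$ of $0$ and $\pi$ changes it by $O(d)$ uniformly, and changes its derivative by $O(\sqrt d)$ in $L^2$. So the change tends to zero in both norms of (5). If needed, subtracting a vanishing multiple of $e$ restores $h_1=0$. □

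### D. Proof of Theorem 5

Write $w=w_g$. Only the indices $k$ with $a_k\ne0$ matter, and for these $j_k$ is in the bulk. The intervals $\mathcal C_k$ have lengths of order $1/m$. Hence $a_k=O(1/m)$ and
$$\frac{\log p}\beta\sum_ka_k^2\ \to\ \varsigma_1^2:=\frac1{\beta\mu}\int_0^\pi\frac{w^2}\nu .$$

Fix $0<\kappa<1/10$, and let $N=2^L\in[p^{4\kappa},2p^{4\kappa})$. By Theorem 2, $\mathbb E\ell_i-2\gamma_i=-\gamma_i+O(p^{\kappa-1})$ in the bulk. So $j_k=i_k+O(p^\kappa)$, and the minimizing property of $j_k$ gives
$$\mathbb E(\ell_{j_k}-\ell_{j_k+d})\le2(\gamma_{j_k}-\gamma_{j_k+d})\le Cd/p,\qquad1\le d\le N. \tag{22}$$

*Step 1: Linearization and shift.* Define
$$Z(u)=\pi p\sum_ka_k\rho(\gamma_{j_k})u_{j_k}-\sum_if'_{g-\Pi g}(\gamma_i)u_i .$$
Then $W=Z(\ell)+\text{const}+o_P(1)$. For known noise this is exact. For unknown noise, expand $1/\tau$, using $p(\tau-1)=O_P(1)$ and
$$\pi\sum_ka_k\rho(\gamma_{j_k})\gamma_{j_k}=\frac1{\sqrt c}\int_0^\pi w\sin\omega\,d\omega+o(1)=\frac{\beta g_1}{2\sqrt c}+o(1).$$
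The constant $\beta g_1/(2\sqrt c)$ is exactly $f'_{g-\Pi g}$.

By (2) and (13), $Z(T_q\ell)=Z(\ell)-\langle\Pi g,s^{(q)}\rangle+o(1)$ uniformly on $\Omega$. By (15) and contiguity, the law of $W$ under $\mathcal H_q$ is therefore within Lévy distance $o(1)$ of the pure noise law of
$$Z(\ell)+\text{const}+\langle\Pi g,s^{(q)}\rangle, \tag{23}$$
with the same constant for $q=0,1$.

*Step 2: Averaging over short blocks.* Let $b_i=\pi\rho(\gamma_i)\vartheta(\omega_i)$. Here $0\le\vartheta\le1$ is smooth, is supported in $(0,\pi)$, and equals one near the support of $w$. Put $\xi_i=pb_iu_i$, and extend all sequences by zero to $\mathbb Z$. Define
$$\bar Z(u)=\sum_k\frac{a_k}N\sum_{i=j_k}^{j_k+N-1}\xi_i-\sum_if'_{g-\Pi g}(\gamma_i)u_i .$$
We compare $Z(\ell)$ with $\bar Z(\ell)$. Up to a constant, replacing $b_i$ by $b_{j_k}$ in the $k$th block changes $\bar Z(\ell)$ by $O(Np^{\kappa-1})=o(1)$ on $\Omega$. After this replacement, use the telescoping identity
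$$u_j-\frac1N\sum_{i=0}^{N-1}u_{j+i}=\sum_{l=0}^{L-1}\frac1{2\cdot4^l}\sum_{0\le i<2^l\le i'<2^{l+1}}(u_{j+i}-u_{j+i'}).$$
No pair of indices occurs twice, within one block or across blocks. By (10), the Cauchy–Schwarz inequality and part 1) of Theorem 3, the variance of the difference is at most
$$Cp^2\sum_ka_k^2\sum_{l<L}4^{-l}\,\mathbb E\big(\ell_{j_k}-\ell_{j_k+2^{l+1}}\big)^2 .$$
By (22) and part 2) of Theorem 3, this is at most $CL\sum_ka_k^2\le C\kappa+o(1)$, with $C$ independent of $\kappa$. Hence
$$\Pr\big\{|Z(\ell)-\bar Z(\ell)-\text{const}|>\kappa^{1/3}\big\}\le C\kappa^{1/3}+o(1). \tag{24}$$

*Step 3: The Lipschitz constant of $\bar Z$.* On $\Omega$, the Hessian (10) dominates
$$Q(u)=\beta\sum_{i<k}\frac{(u_i-u_k)^2}{(\gamma_i-\gamma_k+r_i+r_k)^2}+A\sum_i\frac{u_i^2}{(\gamma_i+r_i)^2},$$
and $Q(u)\ge p|u|^2/C$. We claim that, uniformly in $u$,
$$|\bar Z(u)|\le(\varsigma+o(1))\sqrt{Q(u)}. \tag{25}$$

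Fix $d_0>0$. Let $Q_{\rm near}$ contain the pair terms with $\gamma_i-\gamma_k\le d_0$, and let $Q_{\rm far}=Q-Q_{\rm near}$. Put
$$\bar a_i=\int_{\omega_{i-1}}^{\omega_i}w,\qquad e_i=\sum_k\frac{a_k}N1\{j_k\le i<j_k+N\}-\bar a_i .$$
Since $pb_i\bar a_i=f_g'(\gamma_i)+O(1/p)$,
$$\bar Z(u)=\sum_if'_{\Pi g}(\gamma_i)u_i+\sum_ie_i\xi_i+o\big(\sqrt{Q(u)}\big). \tag{26}$$

For the first sum, let $u^*_i=\varphi_{\Pi g}(\gamma_i)/p$. In the bilinear form $Q_{\rm far}(u^*,u)$, the coefficient of $u_i$ is, up to $o(1)$, the right side of (12) for $\Pi g$ at $x=\gamma_i$, with the range $|y-x|\le d_0$ omitted. The omitted part is $O(\sqrt{d_0})$, because $\rho$ is Hölder continuous of order $1/2$ on $\mathbb R$.

Also, $Q_{\rm far}(u^*)\le\|\Pi g\|^2+o(1)$ by (13), and $\sum_i|u_i|\le C\sqrt{Q(u)}$. Therefore
$$\Big|\sum_if'_{\Pi g}(\gamma_i)u_i\Big|\le\|\Pi g\|\sqrt{Q_{\rm far}(u)}+\big(C\sqrt{d_0}+o(1)\big)\sqrt{Q(u)}. \tag{27}$$

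For the second sum, let $N_0=\lceil p^{2\kappa}\rceil$ and $N_1=\lfloor p/m^{1/4}\rfloor$. With hats denoting Fourier transforms on $\mathbb Z$, set
$$\mathcal N=\sum_i\sum_{d=N_0}^{N_1}\frac{(\xi_i-\xi_{i+d})^2}{d^2}=\frac1{2\pi}\int_{-\pi}^\pi\Lambda|\hat\xi|^2,\qquad\Lambda(y)=\sum_{d=N_0}^{N_1}\frac{2-2\cos dy}{d^2}.$$
Write
$$\xi_i-\xi_{i+d}=pb_i(u_i-u_{i+d})+p(b_i-b_{i+d})u_{i+d}.$$
We have $|b_i-b_{i+d}|\le Cd/p$ and $N_1=o(p)$. When $b_i\ne0$, we also have $\gamma_i-\gamma_{i+d}+r_i+r_{i+d}=(1+o(1))\,d/(p\rho(\gamma_i))$. It follows that
$$\sqrt{\mathcal N}\le\frac\pi{\sqrt\beta}\sqrt{Q_{\rm near}(u)}+o\big(\sqrt{Q(u)}\big). \tag{28}$$

We next estimate $\int|\hat e|^2/\Lambda$ on three ranges, separated by $y_0=\sqrt m/p$ and $y_1=p^{-3\kappa}$.

*Range $|y|\le y_0$.* The terms with $d\le1/y_0$ give $\Lambda(y)\ge y^2/(Cy_0)$. The two parts of $e$ are obtained from each other by moving a bounded amount of signed mass over distances $O(p/m)$. So $|\hat e(y)|\le C|y|p/m$, and this range contributes $O(1/m)$.

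*Range $y_1\le|y|\le\pi$.* The terms with $10/y_1\le d\le20/y_1$ give $\Lambda(y)\ge y_1/C$. By Parseval's identity, this range contributes at most $C(1/N+1/p)/y_1=o(1)$.

*Range $y_0\le|y|\le y_1$.* The sum over all $d\ge1$ equals $\pi|y|-y^2/2$, and the omitted terms total at most $N_0y^2+4/N_1$. Hence $\Lambda(y)=(\pi+o(1))|y|$. Summation by parts for $\bar a$ gives
$$|\hat e(y)|\le\Big|\sum_ka_k\exp(\mathrm ij_ky)\Big|+\frac C{p|y|}.$$
The square of the last term has integral $O(1/m)$ against $dy/|y|$. For the first term, $|j_k-j_l|\ge|k-l|p/(Cm)$, so integration by parts gives
$$\int_{y_0}^{y_1}\Big|\sum_ka_k\exp(\mathrm ij_ky)\Big|^2\frac{dy}y\le\log p\sum_ka_k^2+\sum_{k\ne l}\frac{2|a_ka_l|}{|j_k-j_l|\,y_0}.$$
The last sum is $O(m^{-1/2}\log m)=o(1)$.

Adding the three ranges,
$$\frac1{2\pi}\int_{-\pi}^\pi\frac{|\hat e|^2}\Lambda\le\frac{\beta\varsigma_1^2}{\pi^2}+o(1).$$
By the Cauchy–Schwarz inequality and (28),
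$$\Big|\sum_ie_i\xi_i\Big|\le\varsigma_1\sqrt{Q_{\rm near}(u)}+o\big(\sqrt{Q(u)}\big).$$
Combine this with (26) and (27). Since $\varsigma^2=\|\Pi g\|^2+\varsigma_1^2$ and $Q=Q_{\rm far}+Q_{\rm near}$, letting $d_0\to0$ proves (25).

*Step 4: Power.* Apply part 3) of Theorem 3 to the noise law conditioned on $\Omega$. By (25), for each fixed $b\ge0$ and uniformly in $t$,
$$\Pr\{\bar Z>t-b\}\ge\Phi\big(\Phi^{-1}(\Pr\{\bar Z>t\})+b/\varsigma\big)-o(1).$$
The two shifts in (23) differ by $\langle g,s\rangle$. By (23) and (24), the limit inferior of the power is at least
$$\Phi\Big(\Phi^{-1}\big(\alpha-C\kappa^{1/3}\big)+\frac{\langle g,s\rangle-C\kappa^{1/3}}\varsigma\Big)-C\kappa^{1/3}$$
for small $\kappa$. The test does not depend on $\kappa$, so letting $\kappa\to0$ proves (8).

*Step 5: Optimization.* By (8) and Theorem 4, the supremum is at most $\sqrt{I(\mu)}$. For the converse we may drop the condition $w_g\in\mathcal S_0$. Indeed, cutting off $w_g$ near $0$ and $\pi$ changes it arbitrarily little in $L^2$, and all quantities in (8) are continuous in that norm. For $\mu=\infty$, take $g=s$ and any $\nu$.

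Let $\mu<\infty$. As a function of $s$, the quantity $\sqrt{I(\mu)}$ is a seminorm on $\Pi\mathcal S$. The Hahn–Banach theorem gives a linear functional $\Gamma$ with $\Gamma(s)=\sqrt{I(\mu)}$ and
$$\Gamma(h'+h)\le\big(\|h'\|^2+\beta\mu\|h\|_\infty^2\big)^{1/2},\qquad h,h'\in\Pi\mathcal S .$$
Let $A_1$ and $A_2$ be its norms with respect to $\|\cdot\|$ and $\|\cdot\|_\infty$. Then $A_1^2+A_2^2/(\beta\mu)\le1$.

By the Hahn–Banach and Riesz theorems, $\Gamma$ is integration against a signed measure on $(0,\pi)$ of total variation at most $A_2$. Convolve the odd periodic extension of this measure with a narrow, smooth, even probability density. The result is $w_g$ for some $g\in\mathcal S$. It satisfies $\|w_g\|_1\le A_2$ and $\|\Pi g\|\le A_1$, and $\langle g,s\rangle$ is arbitrarily close to $\sqrt{I(\mu)}$.

Finally, take $\nu$ proportional to $|w_g|+\epsilon$. As $\epsilon\to0$, we have $\int w_g^2/\nu\to\|w_g\|_1^2$, so the limit of $\varsigma$ is at most one. □

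### E. Proofs of the Corollaries

*Proof of Corollary 1:* Taking $h=ts$ in (5) and minimizing over $t$ gives the first inequality in (9). For the second, every $h\in\Pi\mathcal S$ satisfies
$$\|s\|^2=\langle s,s-h\rangle+\int_0^\pi w_sh\le\Big(\|s\|^2+\frac{\|w_s\|_1^2}{\beta\mu}\Big)^{1/2}\big(\|s-h\|^2+\beta\mu\|h\|_\infty^2\big)^{1/2}.$$
Thus $0=I(0)<I(\mu)<I(\infty)$ for $0<\mu<\infty$. The two equivalences follow from Theorems 4 and 5 along subsequences. For uniform $\nu$, the indices $j_k$ do not depend on the hypotheses. □

*Proof of Corollary 2:* For known noise,
$$s(\omega)=\arctan\frac{\theta\sin\omega}{1-\theta\cos\omega}\in[0,\pi/2].$$
For unknown noise, $\theta\sin\omega\in[0,1]$ is subtracted. In both cases $\|s\|_\infty\le\pi/2$, and $h=s$ gives the upper bound.

For the limit, recall that $\|g\|^2$ is a constant multiple of
$$\iint_{[-\pi,\pi]^2}\frac{(g(a)-g(b))^2}{|e^{\mathrm ia}-e^{\mathrm ib}|^2}\,da\,db .$$
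Keeping the pairs $(a,\pm b)$ with $a,b\in(0,1)$ and using oddness gives $\int_0^1g(\omega)^2\,d\omega/\omega\le C\|g\|^2$.

Fix $d<\pi/2$. There is a constant $C_d$ such that, for $\theta$ near one, $s\ge(\pi/2+d)/2$ on $[C_d(1-\theta),1/C_d]$. So $\|s-h\|\to\infty$ as $\theta\uparrow1$, uniformly over $\|h\|_\infty\le d$. Hence $\liminf I(\mu)\ge\beta\mu d^2$. Now let $d\uparrow\pi/2$. □

## References

[1] S. Kritchman and B. Nadler, "Non-parametric detection of the number of signals: Hypothesis testing and random matrix theory," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[2] J. Baik and J. W. Silverstein, "Eigenvalues of large sample covariance matrices of spiked population models," *J. Multivariate Anal.*, vol. 97, 2006.

[3] A. Onatski, M. J. Moreira, and M. Hallin, "Asymptotic power of sphericity tests for high-dimensional data," *Ann. Statist.*, vol. 41, 2013.

[4] A. Onatski, M. J. Moreira, and M. Hallin, "Signal detection in high dimension: The multispiked case," *Ann. Statist.*, vol. 42, 2014.

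[5] A. Onatski, "Detection of weak signals in high-dimensional complex-valued data," *Random Matrices Theory Appl.*, vol. 3, 2014.

[6] A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau, and J. Yin, "Isotropic local laws for sample covariance and generalized Wigner matrices," *Electron. J. Probab.*, vol. 19, 2014.

[7] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

[8] S. Karlin, F. Proschan, and R. E. Barlow, "Moment inequalities of Pólya frequency functions," *Pacific J. Math.*, vol. 11, 1961.

[9] D. Bakry and M. Ledoux, "Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator," *Invent. Math.*, vol. 123, 1996.

[10] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Comm. Math. Phys.*, vol. 214, 2000.

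[11] I. M. Johnstone and A. Onatski, "Testing in high-dimensional spiked models," *Ann. Statist.*, vol. 48, 2020.

[12] E. Dobriban, "Sharp detection in PCA under correlations: All eigenvalues matter," *Ann. Statist.*, vol. 45, 2017.

[13] J. H. Jung, H. W. Chung, and J. O. Lee, "Detection problems in the spiked matrix models," arXiv:2301.05331, 2023.

[14] P. Y. Gaudreau Lamarre, "Recovering parameters from edge fluctuations: Beta-ensembles and critically-spiked models," arXiv:2503.14414, 2025.

[15] J. Gustavsson, "Gaussian fluctuations of eigenvalues in the GUE," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 41, 2005.

[16] S. O'Rourke, "Gaussian fluctuations of eigenvalues in Wigner random matrices," *J. Stat. Phys.*, vol. 138, 2010.

[17] K. Johansson, "On fluctuations of eigenvalues of random Hermitian matrices," *Duke Math. J.*, vol. 91, 1998.

[18] F. Bekerman, T. Leblé, and S. Serfaty, "CLT for fluctuations of β-ensembles with general potential," *Electron. J. Probab.*, vol. 23, 2018.

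[19] S. Ghosh and Y. Peres, "Rigidity and tolerance in point processes: Gaussian zeros and Ginibre eigenvalues," *Duke Math. J.*, vol. 166, 2017.

[20] P. Bourgade, L. Erdős, and H.-T. Yau, "Universality of general β-ensembles," *Duke Math. J.*, vol. 163, 2014.
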